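# An algorithm for estimating volumes of pseudoconvex and other non-convex bodies in $n$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of a star-shaped body is a moment of its extents. Averaging over random directions can take exponentially many samples, while the known polynomial-time methods rely on convexity. We show that an importance sampling of the extents is efficient for two classes of bodies that can be very far from convex. The first consists of all circular pseudoconvex bodies in complex space. The second contains the symmetric convex bodies and all central sections of $\ell_p$ balls, $p>0$. If the logarithm of the extent is $L$-Lipschitz, with $L\ge n^{-1/2}$, a relative error $\varepsilon$ costs $\tilde O(n^2L^2/\varepsilon^2)$ extents. For well-rounded bodies this matches the best bound known under convexity. The proof rests on a sharp Poincaré inequality for directions weighted by a power of the extent. We extend the method to integrals and to rough boundaries, and show that neither circular symmetry nor pseudoconvexity suffices alone.

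## 1. Introduction

A star-shaped body in $\mathbb R^n$ has volume $v_n\mathbb E[R^n]$, where $R$ is its extent in a uniformly random direction and $v_n$ is the volume of the unit ball. The resulting estimator goes back to Fok and Crevier [16]. Arun and Venkatapathi [2] proved that it needs $O(n)$ samples when $R$ has a fixed density, bounded above and below, whether or not the body is convex. In most families of bodies, however, the density develops a tail as $n$ grows. The relative variance is exponential even for the cube. They proposed importance sampling as a remedy. This raises the question of which non-convex bodies admit an efficient importance sampling at all.

For convex bodies, Markov chain methods run in polynomial time [13], and the best known bound is $\tilde O(n^3/\varepsilon^2)$ membership queries [12, 22]. The known extensions stay close to convexity. They cover small perturbations of log-concave functions [1, 4], unions of listed convex bodies [3], and star-shaped bodies whose convex kernel holds an inverse polynomial fraction of the volume [7]. Vempala and Wibisono [25] sample from more general bodies, assuming isoperimetry, a volume growth condition and a warm start.

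We prove a polynomial bound for circular pseudoconvex bodies, and for a class of real bodies containing the sections of $\ell_p$ balls. To our knowledge, no such bound was known for either class. These bodies may have a single point as kernel, and may fill only a fraction $n^{-\Omega(n)}$ of their convex hull. The algorithm uses only extents and needs no warm start. Our main result, Theorem 4.5, has the following consequences.

- If a circular pseudoconvex body is star-shaped about every point of the unit ball and lies in a ball of radius $O(\sqrt n)$, its volume costs $\tilde O(n^3/\varepsilon^2)$ queries.
- For each fixed $p>0$, the volume of a central section of an $\ell_p$ ball has a fully polynomial randomized approximation scheme. For $p<1$, linear optimization over these bodies is NP-hard [17].
- Take complex homogeneous polynomials of any degrees, bounded by 1 on the unit ball. The volume of the part of the ball where all have modulus below $t$ costs $\tilde O(n^2/(t\varepsilon)^2)$ evaluations of the system.

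The cost is polynomial in the regularity parameter $L$, and we do not give a general rounding procedure to reduce it. Appendix A gives a weaker guarantee that needs no regularity.

Several ingredients come from earlier work. The complex case of our Poincaré inequality is essentially known: Berndtsson [5] and Cordero-Erausquin [9] used circular symmetry to turn Hörmander's estimate [19] into a variance bound. The real case appears to be new in this generality. It uses the inequality of [10], with Gaussian mixtures as in [15, 23]; see [11] for related results on rotation-invariant weights. The algorithm is an annealed importance sampler [24]. Its moves adapt the proximal sampler [21, 8] to the sphere, with an approximate rejection step in the spirit of [18]. Variance bounds for such schemes in terms of spectral gaps appear in [14].

## 2. Frequently used terms and symbols

**$S$, $\sigma$, $d$** are the unit sphere of $\mathbb R^n$, $n\ge2$, its uniform probability measure and its geodesic distance. Gradients of functions on $S$ are tangential. The open unit ball $B$ has volume $v_n$.

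**body, gauge, extent.** A body is a set $\Omega=\{g<1\}$, where the gauge $g$ is Borel and positively homogeneous of degree one. Its extent function is $\rho=1/g$ on $S$, and its volume is
$$V=v_n\int_S\rho^n\,d\sigma .$$

**$\lambda$, $\ell$.** We scale the body so that $1\le\rho\le\lambda$, and put $\ell=1+\log\lambda$.

**$\pi_q$** is the probability measure on $S$ proportional to $\rho^q\,d\sigma$.

**plurisubharmonic (psh).** A function on $\mathbb C^m$ is psh if it is upper semicontinuous and satisfies the sub-mean-value inequality on every complex line. This property is preserved by sums and maxima. Examples are convex functions and $\log|P|$ for a polynomial $P$.

**type C.** A body in $\mathbb R^n=\mathbb C^m$, $n=2m$, has type C if it is circular, meaning $g(e^{i\theta}z)=g(z)$, and $\log g$ is psh. For a circular body, the second condition is equivalent to pseudoconvexity.

**type R.** A body has type R if $g$ is a uniform limit on $S$ of functions
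$$\|x\|^{a}\prod_{j=1}^k|A_jx|^{a_j},\qquad a,a_j\ge0,\quad a+\sum_j a_j=1. \tag{2.1}$$
Here $\|\cdot\|$ is any norm, $|\cdot|$ is the Euclidean norm, and the matrices $A_j$ are invertible. The case $a=0$ gives the unit balls of subspaces of $L_0$ [20].

**admissible, invariant.** A body is admissible if it has type C or R. A function is invariant if it is unchanged by $z\mapsto e^{i\theta}z$ in the first case, or by $x\mapsto-x$ in the second.

The letter $C$ in estimates denotes an absolute constant. The notation $\tilde O$ hides powers of logarithms of the parameters.

## 3. Estimation of volume

### 3.1. Problem statement

We are given an oracle for the extents of an admissible body, the number $\lambda$, and a number $L\ge n^{-1/2}$ such that
$$|\log\rho(x)-\log\rho(y)|\le L\,d(x,y)+\frac1n\qquad(x,y\in S). \tag{3.1}$$
The task is to estimate $V$ to a relative error $\varepsilon\in(0,1)$. We work with real arithmetic and exact Gaussian samples.

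The term $1/n$ lets (3.1) cover bodies with cusps. If $\Omega$ is star-shaped about every point of $B$, then $g(x+y)\le g(x)+|y|$, and one may take $L=\lambda$.

### 3.2. Solution

The naive estimator draws directions from $\pi_0=\sigma$, whereas the volume is carried by directions typical of $\pi_n$. We move a single direction while raising the exponent from $0$ to $n$, and record its importance weight.

Fix $0<\delta\le1/e$ and put
$$s=\frac1{8nL\sqrt{\log(1/\delta)}},\qquad q_k=n-n\Big(1+\frac{s^2}{7\ell}\Big)^{-k}\quad(0\le k\le N). \tag{3.2}$$
Here $N$ is the first index with $n-q_N\le1/\ell$, and we set $q_{N+1}=n$. Let $Q(x,\cdot)$ be the law of $(x+s\xi)/|x+s\xi|$, where $\xi$ is a standard Gaussian vector in $\mathbb R^n$.

> **Algorithm 1. Estimate volume**
>
> **Move**$(x,q)$
> 1. Draw $y\sim Q(x,\cdot)$ and $x_0\sim Q(y,\cdot)$.
> 2. Repeat $\lceil1000\log(1/\delta)\rceil$ times: draw $x'\sim Q(y,\cdot)$, and return it with probability $\min\{1,e^{-3}(\rho(x')/\rho(x_0))^q\}$.
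> 3. If no point has been returned, return $x_0$.
>
> **Run**
> 1. Draw $X_0\sim\sigma$. For $k=1,\dots,N$, set $X_k=\text{Move}(X_{k-1},q_k)$.
> 2. Return $W=\prod_{k=0}^N\rho(X_k)^{q_{k+1}-q_k}$.
>
> Output the average of $v_nW$ over $J$ independent runs.

Two features of the naive method are retained.

1. The algorithm sees only extents. It needs neither the complex structure nor a representation (2.1).
2. The runs are independent and can be done in parallel.

## 4. Analysis

We first show that the measures $\pi_q$ have no bottlenecks. We then bound the mixing rate of a move, the variance of a run, and the total cost.

### 4.1. A Poincaré inequality for the weighted directions

We use three known results.

**(H)** [19, Theorem 2.2.1′]. Let $\varphi$ be psh on $\mathbb C^m$ and $d\mu=e^{-\varphi-|z|^2}dz$. If $\alpha=\sum\alpha_j\,d\bar z_j$ is $\bar\partial$-closed with coefficients in $L^2(\mu)$, then $\bar\partial w=\alpha$ has a solution with
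$$\int|w|^2d\mu\le\int\sum_j|\alpha_j|^2d\mu .$$

**(CFM)** [10]. Let a probability density be proportional to $e^{-\varphi(x)-\langle Mx,x\rangle/2}$, with $\varphi$ even and convex and $M$ positive definite. Every even $C^1$ function $H$ whose gradient has polynomial growth satisfies
$$\operatorname{Var}H\le\tfrac12\,\mathbb E\langle M^{-1}\nabla H,\nabla H\rangle .$$

**(BL)** [6]. Let $e^{-U}$ be a probability density, with $U\in C^2$ and $\nabla^2U$ positive definite. Every $C^1$ function $H$ of finite variance satisfies
$$\operatorname{Var}H\le\mathbb E\langle(\nabla^2U)^{-1}\nabla H,\nabla H\rangle=\mathbb E\sup_c\,(2\partial_cH-\partial_c^2U),$$
where $\partial_c$ is the derivative along the vector $c$.

**Theorem 4.1.** *For an admissible body, $0\le q<n$, and every real invariant $f\in C^1(S)$,*
$$\operatorname{Var}_{\pi_q}f\le\frac1{2(n-q)}\int_S|\nabla f|^2\,d\pi_q .$$

*Proof.* Assume $\pi_q(f)=0$. Put $F(x)=|x|^2f(x/|x|)$. This is a $C^1$ function with $|\nabla F|^2=|x|^2(4f^2+|\nabla f|^2)$.

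Let the argument of $f$ have law $\pi_q$, and let $T$ be an independent chi-squared variable with $b_0=n-q$ degrees of freedom. It suffices to prove
$$\operatorname{Var}(Tf)\le\tfrac12\,\mathbb E\big[T(4f^2+|\nabla f|^2)\big]. \tag{4.1}$$
Indeed, $\mathbb ET=b_0$ and $\mathbb ET^2=b_0(b_0+2)$, so (4.1) reduces to $b_0\mathbb Ef^2\le\frac12\mathbb E|\nabla f|^2$.

*Type C.* Take $\varphi=q\log g$ in (H). In polar coordinates, $\mu$ is proportional to $r^{n-q-1}e^{-r^2}dr\,d\pi_q$. Normalize it to be a probability measure. Then $T=2|z|^2$ and $z/|z|$ have the required joint law.

Apply (H) to $\alpha=\bar\partial F$, for which $\sum|\alpha_j|^2=|\nabla F|^2/4$. The function $F-w$ is entire. Its average over the rotations $z\mapsto e^{i\theta}z$ is therefore a constant $c$, its value at the origin. Since $F$ is invariant, $F-c$ is the rotational average of $w$. Averaging does not increase the norm in $L^2(\mu)$, because $\mu$ is invariant. Hence
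$$\operatorname{Var}_\mu F\le\int|F-c|^2d\mu\le\int|w|^2d\mu\le\tfrac14\int|\nabla F|^2d\mu .$$
As $Tf=2F$, this is (4.1).

*Type R.* The theorem passes to uniform limits of the densities. We may thus assume that $g$ has the form (2.1), and that $q$, $a$ and all $a_j$ are positive. Put $A_0=I$, and $b_j=qa_j$ for $j\ge1$. Give $(x,t)\in\mathbb R^n\times\mathbb R^{k+1}$ the density proportional to
$$\exp\Big(-\|x\|-\frac12\sum_{j=0}^k\langle M_jx,x\rangle+\frac12\sum_{j=0}^kb_jt_j\Big),\qquad M_j=e^{t_j}A_j^{\mathsf T}A_j. \tag{4.2}$$
Integrating out $t$ leaves a multiple of $e^{-\|x\|}\prod_{j\ge0}|A_jx|^{-b_j}$. Since $n-\sum_{j\ge0}b_j=qa>0$, this is integrable, and a radial integration shows that $x/|x|\sim\pi_q$.

Given $x$, the variable $T=e^{t_0}|x|^2$ is chi-squared with $b_0$ degrees of freedom. With $\Phi=e^{t_0}F(x)=Tf$, the goal (4.1) becomes
$$\operatorname{Var}\Phi\le\tfrac12\,\mathbb E\big[e^{t_0}|\nabla F|^2\big]. \tag{4.3}$$

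Write a subscript $t$ for conditioning on $t$. Let $e^{-U(t)}$ be the marginal density of $t$, and let $\bar\Phi(t)=\mathbb E_t\Phi$. For $c\in\mathbb R^{k+1}$ put
$$h_c=\tfrac12\sum_jc_j\langle M_jx,x\rangle,\qquad r_c=\tfrac12\sum_jc_j^2\langle M_jx,x\rangle .$$
Differentiation under the integral gives
$$\partial_c^2U=\mathbb E_tr_c-\operatorname{Var}_th_c,\qquad \partial_c\bar\Phi=c_0\bar\Phi-\operatorname{Cov}_t(\Phi,h_c).$$
Therefore
$$\operatorname{Var}_t\Phi+2\partial_c\bar\Phi-\partial_c^2U=\operatorname{Var}_t(\Phi-h_c)+2c_0\bar\Phi-\mathbb E_tr_c. \tag{4.4}$$

Now $\nabla_x(\Phi-h_c)=\sum_jM_jw_j$, where $w_0=\nabla F-c_0x$ and $w_j=-c_jx$ for $j\ge1$. Put $M=\sum_jM_j$ and $\bar w=M^{-1}\sum_jM_jw_j$. Expanding $\sum_j\langle M_j(w_j-\bar w),w_j-\bar w\rangle\ge0$ gives
$$\langle M\bar w,\bar w\rangle\le\sum_j\langle M_jw_j,w_j\rangle=e^{t_0}|\nabla F|^2-4c_0\Phi+2r_c,$$
where we used $\langle x,\nabla F\rangle=2F$. By (CFM), $\operatorname{Var}_t(\Phi-h_c)\le\frac12\mathbb E_t\langle M\bar w,\bar w\rangle$. Substituting in (4.4), we obtain for every $c$
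$$\operatorname{Var}_t\Phi+2\partial_c\bar\Phi-\partial_c^2U\le\tfrac12\,\mathbb E_t\big[e^{t_0}|\nabla F|^2\big]. \tag{4.5}$$

The case $F=0$ shows that $U$ is convex. Multiply (4.2) by $e^{-\kappa|t|^2}$ with $\kappa>0$, and renormalize. This leaves the conditional laws unchanged, makes $\nabla^2U$ positive definite, and preserves (4.5). Apply (BL) to the last term of
$$\operatorname{Var}\Phi=\mathbb E\operatorname{Var}_t\Phi+\operatorname{Var}\bar\Phi .$$
Together with (4.5), this gives (4.3) for the modified density. Dominated convergence as $\kappa\to0$ completes the proof. ∎

The constant is sharp for every $q$. For $g=\prod_j|x_j|^{1/n}$, the function $f=x_1^2$ has a beta law whose parameters sum to $(n-q)/2$, and it gives equality. This $g$ is the decreasing limit of the gauges $\prod_j(x_j^2+\kappa|x|^2)^{1/(2n)}$ as $\kappa\to0$.

### 4.2. Mixing and accuracy of a move

Define the *ideal move* $P_q$ as follows. From $x$, draw $y\sim Q(x,\cdot)$, and then draw the new point from
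$$\nu_y(dx')\propto\rho(x')^q\,Q(y,dx').$$
The density of $Q(x,\cdot)$ with respect to $\sigma$ depends only on $d(x,y)$, so it is symmetric. Thus, when $x\sim\pi_q$, the measure $\nu_y$ is the conditional law of $x$ given $y$. It follows that $P_q$ is reversible for $\pi_q$. It also maps invariant functions to invariant functions.

**Lemma 4.2.** *For $0\le q<n$ and bounded invariant $f$,*
$$\operatorname{Var}_{\pi_q}(P_qf)\le\big(1-(n-q)s^2\big)\operatorname{Var}_{\pi_q}f .$$

*Proof.* Let $X\sim\pi_q$, $Y\sim Q(X,\cdot)$ and $H(y)=\nu_y(f)$. Then $P_qf=QH$ and $\operatorname{Var}H(Y)\le\operatorname{Var}f(X)$. The function $QH$ is the restriction to $S$ of a Gaussian convolution. Differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$s^2|\nabla QH(x)|^2\le\operatorname{Var}(H(Y)\mid X=x).$$
By Theorem 4.1 and the law of total variance,
$$2(n-q)s^2\operatorname{Var}QH(X)\le\operatorname{Var}H(Y)-\operatorname{Var}QH(X).$$
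Finally, $(1+2a)^{-1}\le1-a$ for $0\le a\le1/2$, and $ns^2\le1/64$. ∎

The regularity assumption is needed only to implement this move.

**Lemma 4.3.** *For all $x\in S$ and $0\le q\le n$, the law of $\operatorname{Move}(x,q)$ is within $C\delta$ of $P_q(x,\cdot)$ in total variation.*

*Proof.* Fix $y$ and write $u=\log\rho$. By (3.1), the $L$-Lipschitz function $\bar u(x)=\inf_{x'}[u(x')+Ld(x,x')]$ satisfies $0\le u-\bar u\le1/n$.

On the half-space $D=\{\xi:s\langle\xi,y\rangle\ge-1/2\}$, the function
$$\Psi(\xi)=q\,\bar u\big((y+s\xi)/|y+s\xi|\big)$$
is $2nLs$-Lipschitz. Extend it to $\mathbb R^n$ by nearest-point projection onto $D$. Put $c=\mathbb E\Psi$ and $A=\{-1\le qu-c\le2\}\subseteq S$. Gaussian concentration gives
$$Q(y,A^c)\le e^{-1/(8s^2)}+2e^{-1/(8n^2L^2s^2)}\le3\delta^8 .$$
We also have $|qu-c|\le\pi nL+1$ everywhere, and $1/(8s^2)\ge8nL$. Hence
$$\int e^{2(qu-c)}\,dQ(y,\cdot)\le e^2\,\mathbb Ee^{2(\Psi-c)}+e^{2\pi nL+2-8nL}\le C .$$
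Since $\int e^{qu-c}\,dQ(y,\cdot)\ge e^{-1}Q(y,A)$, Cauchy–Schwarz gives $\nu_y(A^c)\le C\delta^4$.

Except with probability $3\delta^8$, the reference point $x_0$ lies in $A$. In that case the acceptance probability on $A$ is proportional to $\rho^q$ and is at least $e^{-6}$. Each trial then succeeds with probability at least $1/1000$, so all trials fail with probability at most $\delta$. An accepted point lies outside $A$ with probability at most $C\delta^8$. Conditioned on lying in $A$, it has law $\nu_y(\cdot\mid A)$. Adding these errors proves the lemma. ∎

### 4.3. Variance of the importance weight

**Proposition 4.4.** *Suppose a run uses ideal moves. Then, for every bounded $f$,*
$$\mathbb E[Wf(X_N)]=\int_S\rho^nf\,d\sigma,\qquad\text{and}\qquad \mathbb E W^2\le e^5(\mathbb EW)^2 .$$

*Proof.* Write $\mu_k=\pi_{q_k}$ and $w_k=d\mu_{k+1}/d\mu_k$. Then
$$W=\Big(\int_S\rho^n\,d\sigma\Big)\prod_{k=0}^Nw_k(X_k).$$
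By stationarity and induction, $\mathbb E[f(X_k)\prod_{j<k}w_j(X_j)]=\mu_k(f)$. This proves the first claim.

Define invariant functions by $f_0=1$ and $f_{k+1}=P_{q_{k+1}}(w_kf_k)$. By reversibility and induction,
$$\mathbb E\Big[f(X_k)\prod_{j<k}w_j(X_j)^2\Big]=\mu_k(f_kf). \tag{4.6}$$
We bound the growth of $\mu_k(f_k^2)$.

Fix $k<N$ and put $\gamma=(n-q_{k+1})s^2$. By (3.2), $q_{k+1}-q_k=\gamma/(7\ell)$. The function $a=w_k^{-1}-1$ therefore satisfies
$$\mu_{k+1}(a)=0,\qquad |a|\le e^{\gamma/7}-1\le\gamma/6 .$$
Put $\chi=\mu_{k+1}(a^2)$. Let $h=w_kf_k$ have mean $\bar h\ge0$ and variance $\tau^2$ under $\mu_{k+1}$. Using $(1+a)^3\ge1+3a$ and expanding $h$ about its mean,
$$\begin{aligned}
\mu_k(f_k^2)&=\mu_{k+1}\big((1+a)^3h^2\big)\\
&\ge\bar h^2+\tau^2-6\bar h\tau\sqrt\chi-\tfrac\gamma2\tau^2\\
&\ge(1-18\chi/\gamma)\,\bar h^2+(1-\gamma)\tau^2 .
\end{aligned}$$
Lemma 4.2 gives $\mu_{k+1}(f_{k+1}^2)\le\bar h^2+(1-\gamma)\tau^2$. Since $18\chi/\gamma\le1/2$, it follows that
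$$\mu_{k+1}(f_{k+1}^2)\le e^{36\chi/\gamma}\mu_k(f_k^2). \tag{4.7}$$

Let $m_k=\mu_k(\log\rho)$, which lies in $[0,\ell]$. For $|a|\le1/6$ we have $a^2\le\frac76a\log(1+a)$. Hence
$$\chi\le\tfrac76\,\mu_{k+1}\big(a\log(1+a)\big)=\tfrac76(q_{k+1}-q_k)(m_{k+1}-m_k)=\frac{\gamma\,(m_{k+1}-m_k)}{6\ell}.$$
The exponents in (4.7) thus sum to at most 6, and $\mu_N(f_N)\le\mu_N(f_N^2)^{1/2}\le e^3$. Finally, $w_N\le e$ because $n-q_N\le1/\ell$. Taking $k=N$ and $f=w_N^2$ in (4.6) completes the proof. ∎

### 4.4. Scaling of the cost with dimension

**Theorem 4.5.** *Let an admissible body satisfy (3.1), and put $\mathcal L=\log(n(1+L)\ell/\varepsilon)$. For a sufficiently large constant $C$, take $\log(1/\delta)=C\mathcal L$ and $J=\lceil C\varepsilon^{-2}\rceil$. With probability at least $0.9$, Algorithm 1 returns a number in $[(1-\varepsilon)V,(1+\varepsilon)V]$. It uses*
$$O\big(n^2L^2\,\ell\,\mathcal L^3/\varepsilon^2\big)$$
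*extents, and $O(n)$ operations per extent.*

*The conclusion still holds if each value of $\log\rho$ has an error of at most $\zeta$, for some $\zeta$ inverse polynomial in $n,1+L,\ell$ and $1/\varepsilon$.*

*Proof.* With ideal moves, Proposition 4.4 and Chebyshev's inequality give relative error at most $\varepsilon/2$, except with probability $1/30$. By (3.2),
$$N=O\big(\ell s^{-2}\log(n\ell)\big)=O(n^2L^2\ell\mathcal L^2).$$
Each move uses $O(\mathcal L)$ extents, which gives the stated cost. By Lemma 4.3, the actual and ideal algorithms can be coupled to agree except with probability $O(JN\delta)\le1/30$.

Errors of size $\zeta$ change each acceptance probability by at most $2n\zeta$. Along a fixed trajectory they change $\log W$ by at most $n\zeta$. Take $\zeta$ to be a small multiple of $\varepsilon/(nJN\mathcal L)$. The trajectories then agree except with probability $1/30$, and the output changes by a relative amount at most $\varepsilon/4$. ∎

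By the last assertion, a membership oracle can replace the extent oracle. Bisection costs one more logarithmic factor.

## 5. Estimation of other integrals

### 5.1. Problem statement

Given a body as in Section 3.1 and an oracle for a function $h$, estimate $I=\int_\Omega h$.

### 5.2. Solution

Suppose first that $h$ is bounded and measurable. After each run, set $Y=U^{1/n}\rho(X_N)X_N$, with $U$ uniform on $[0,1]$. With ideal moves, Proposition 4.4 shows that $v_nWh(Y)$ has mean $I$ and second moment at most $e^5V^2\sup|h|^2$. The coupling in Theorem 4.5 then gives an additive error $\varepsilon V\sup|h|$ at the same cost.

A relative error is possible when $-\log h$ is invariant and psh, even if $h$ varies exponentially. As in [2], consider the radial integral
$$i(x)=\int_0^{\rho(x)}r^{n-1}h(rx)\,dr .$$
Then $I$ is the volume of the body with extents $\tilde\rho=(n\,i)^{1/n}$. We use Berndtsson's theorem [5]: if $\varphi(z,w)$ is psh and invariant under $w\mapsto e^{i\theta}w$, where $w$ ranges over $\mathbb C^m$, then $-\log\int e^{-\varphi(z,w)}dw$ is psh in $z$.

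**Proposition 5.1.** *Let $\Omega$ have type C, with continuous extents satisfying (3.1). Let $h=e^{-\phi}$, where $\phi$ is psh, invariant and $\Lambda$-Lipschitz on $\mathbb C^m$. Then $I$ can be estimated to relative error $\varepsilon$ from $\tilde O((nL+\Lambda\lambda)^2/\varepsilon^2)$ radial integrals, each needed to inverse polynomial relative accuracy.*

*Proof.* Assume $\phi(0)=0$. By the maximum principle, an invariant psh function is nondecreasing along rays from the origin. This applies to $\phi_k=\phi+k\max(g-1,0)$. Thus
$$\phi_k(|w|z)=\sup_{|a|\le1}\phi_k\Big(\Big(\sum_ja_jw_j\Big)z\Big)$$
is a continuous supremum of psh functions of $(z,w)$, and so is psh.

By Berndtsson's theorem, $-\log\int e^{-\phi_k(|w|z)}dw$ is psh for $z\ne0$. As $k\to\infty$, it increases to the continuous function $n\log\tilde g(z)-\log v_n$, where $\tilde g$ is the gauge corresponding to $\tilde\rho$. The sub-mean-value inequality passes to the limit, so the new body has type C.

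Next, $0\le\phi(z)\le\Lambda|z|$ gives $1/(2+2\Lambda)\le\tilde\rho\le\lambda$. With $d=d(x,y)$ and $\kappa=Ld+1/n$, monotonicity along rays gives
$$i(y)\le e^{\Lambda\lambda d}\int_0^{e^\kappa\rho(x)}r^{n-1}e^{-\phi(rx)}dr\le e^{\Lambda\lambda d+n\kappa}\,i(x).$$
So $\tilde\rho$ satisfies (3.1) with constant $L+\Lambda\lambda/n$. Rescale and apply Theorem 4.5. ∎

## 6. Examples and limitations

### 6.1. Sections of $\ell_p$ balls

For $p\ge1$ these sections are convex. The remaining exponents are covered by type R.

**Corollary 6.1.** *Fix $0<p<1$. Given vectors $a_1,\dots,a_M$ spanning $\mathbb R^n$, the volume of*
$$\Big\{x:\sum_j|\langle a_j,x\rangle|^p<1\Big\}$$
*can be estimated to relative error $\varepsilon$ in time polynomial in $M$ and $1/\varepsilon$.*

*Proof.* That the body has type R is known [20]; we recall the argument. Let $Z,Z_1,\dots,Z_M$ be independent positive stable variables with $\mathbb Ee^{-tZ}=e^{-t^{p/2}}$. Then $\sum_jZ_j\langle a_j,x\rangle^2$ has the law of $Zg(x)^2$, so
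$$2\log g(x)=\mathbb E\log\sum_jZ_j\langle a_j,x\rangle^2-\mathbb E\log Z .$$
On $S$, the random logarithm is continuous. Its modulus is at most a constant plus $\max_j|\log Z_j|$, which is integrable. The uniform law of large numbers now gives approximations of the form (2.1).

A linear change of variables makes $\sum_ja_ja_j^{\mathsf T}$ a multiple of the identity. After scaling, we may take $\lambda=M^{1/p-1/2}$. Since $g^p$ is subadditive,
$$|\log\rho(x)-\log\rho(y)|\le\frac{(\lambda\,d(x,y))^p}p .$$
The inequality $t^p\le1+t$ then gives (3.1) with $nL=\lambda(n/p)^{1/p}$. Apply Theorem 4.5. ∎

### 6.2. Systems of polynomial inequalities

**Corollary 6.2.** *Let $P_1,\dots,P_k$ be homogeneous polynomials on $\mathbb C^m$ of degrees $d_j\ge1$, with $|P_j|\le1$ on $B$. For $0<t\le1$, the volume of*
$$\{z\in B:|P_j(z)|<t\text{ for all }j\}$$
*can be estimated to relative error $\varepsilon$ from $\tilde O(n^2/(t\varepsilon)^2)$ evaluations of the system.*

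*Proof.* The function $\log g$ is the maximum of $\log|z|$ and the functions $d_j^{-1}\log(|P_j|/t)$. Hence the body has type C, and $1\le g\le1/t$ on $S$. Along a great circle, $P_j$ is a trigonometric polynomial of degree at most $d_j$, so Bernstein's inequality bounds its derivative by $d_j$. The $j$th term matters only where $|P_j|\ge t$. After scaling, we may therefore take $L=\lambda=1/t$. ∎

### 6.3. Moments of the extents

**Corollary 6.3.** *The cost in Theorem 4.5 also suffices to estimate each of the following to relative error $\varepsilon$:*

1. *the moment $\int\rho^q\,d\sigma$ of an admissible body, for any $0\le q\le n$;*
2. *the dual mixed volume $v_n\int\rho_1\cdots\rho_n\,d\sigma$ of $n$ bodies of type C with common parameters $L,\lambda$, where one query returns all $n$ extents.*

*Proof.* The gauges $g^{q/n}|x|^{1-q/n}$ and $(g_1\cdots g_n)^{1/n}$ define admissible bodies with the same parameters. ∎

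### 6.4. Necessity of the hypotheses

**Proposition 6.4.** *For large even $n$, each of the following needs $e^{\Omega(n)}$ extent queries to estimate within a factor 2 with probability $3/4$:*

1. *the volume of a pseudoconvex, origin-symmetric body with $\lambda=2$ and $L=O(1)$;*
2. *the volume of a circular body with $\lambda=2$ and $L=O(1)$;*
3. *for fixed $\beta\notin[0,1]$, the moment $\int\rho^{\beta n}d\sigma$ of a convex circular body. Here $\lambda$, $L$ and the implied constant depend only on $\beta$.*

*Proof.* Choose a uniformly random unit vector $v$, and write $z=z_1v+z'$ with $z'$ complex-orthogonal to $v$. In each case we construct a body with $\rho(x)=1$ whenever $|x_1|\le a$, for a constant $a>0$. Its volume or moment will be exponentially larger than that of the ball.

A fixed unit vector has $|x_1|>a$ with probability $(1-a^2)^{m-1}$. Take a union bound over the queries that an algorithm makes on the ball. If there are fewer than $\frac14(1-a^2)^{-(m-1)}$, it gives the same answer on both bodies with probability above $3/4$. It therefore cannot meet the guarantee on both.

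For the first two cases, let $\tau=|\operatorname{Re}z_1|$ and $\tau=|z_1|$ respectively, and put
$$\Psi=|z|^2-2(\tau-\tfrac18)_+^2,\qquad\Omega=\{|z|<2,\ \Psi<1\}.$$
Where $\Psi=1$ and $|z|\le2$, we have
$$\langle z,\nabla\Psi\rangle=2-\tfrac12(\tau-\tfrac18)_+\ge1,\qquad|\nabla\Psi|\le12 .$$
So $\Omega$ is star-shaped, with $1\le\rho\le2$, $L=O(1)$ and $a=1/8$.

In the first case, $\Psi-|z'|^2$ is a $C^{1,1}$ function of $z_1$ with nonnegative Laplacian, so $\Omega$ is pseudoconvex. In the second case, $\Omega$ is circular. In both, it contains every point with $|z'|^2<5/4$ and $z_1$ in a fixed small disc about 1. Its volume is thus $e^{\Omega(n)}v_n$.

For $\beta>1$, take the convex hull of $B$ and the disc $\{\zeta v:|\zeta|<\lambda\}$, with $a=1/\lambda$. Then $\rho\ge\lambda/2$ on $\{|x'|\le1/\lambda\}$, a set of measure $\lambda^{2-n}$. The moment exceeds $2^n$ when the constant $\lambda$ is large enough.

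For $\beta<0$, take $B\cap\{|z_1|<a\}$. Then $\rho\le2a$ on $\{|x'|\le1/2\}$, a set of measure $2^{2-n}$. The moment exceeds $2^n$ when $a$ is small enough. Scaling both this body and the ball by $1/a$ restores the normalization. ∎

## Appendix A. Extent functions of arbitrary roughness

For type C, assumption (3.1) can be removed if we allow the estimate to miss a thin boundary layer. Let $\Omega_\eta=\{x:x+\eta B\subseteq\Omega\}$.

**Theorem A.1.** *Let $\Omega$ be any body of type C, possibly with discontinuous extents, and let $0<\eta\le1$. In time polynomial in $n$, $\lambda/\eta$ and $1/\varepsilon$, one can compute $\hat V$ such that, with probability at least $3/4$,*
$$(1-\varepsilon)\operatorname{vol}\Omega_\eta\le\hat V\le(1+\varepsilon)\operatorname{vol}\Omega .$$

*Proof.* Put $t=\varepsilon\eta/(8\ell\lambda n^{3/2})$ and
$$\psi(z)=\mathbb E\log g(z+t|z|\xi)=\mathbb E\log g(z+t\Gamma z),$$
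where the real and imaginary parts of the entries of the $m\times m$ matrix $\Gamma$ are independent standard Gaussians. Then $\psi(\zeta z)=\psi(z)+\log|\zeta|$ for $\zeta\in\mathbb C$.

For $x\in S$ we have
$$\lambda^{-1}|1+t\langle\xi,x\rangle|\le g(x+t\xi)\le1+t|\xi| .$$
So $\log g(x+t\xi)$ has second moment at most $C\ell^2$. Differentiating the Gaussian density shows that $\psi$ is $(C\ell/t)$-Lipschitz on $S$. By Chebyshev's inequality, polynomially many extents determine $\psi(x)$ to any inverse polynomial accuracy and failure probability.

The second formula for $\psi$ and Fubini's theorem give the sub-mean-value inequality. Thus $\Omega'=\{\psi<0\}$ has type C. Subharmonicity of $\log g$ gives $\psi\ge\log g$, so $\Omega'\subseteq\Omega$. The extents of $\Omega'$ lie in $[1/2,\lambda]$.

If $x\in\Omega_\eta$, then $\log g(x+t|x|\xi)$ is negative unless $t\lambda|\xi|\ge\eta$, and it never exceeds $\log\lambda+t|\xi|$. By Markov's inequality,
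$$\psi(x)\le\ell t\lambda\sqrt n/\eta+t\sqrt n\le\frac{\varepsilon}{4n}.$$
Hence $\operatorname{vol}\Omega'\ge e^{-\varepsilon/4}\operatorname{vol}\Omega_\eta$. Apply Theorem 4.5 to $2\Omega'$, with accuracy $\varepsilon/2$ and the estimated values of $\psi$, and divide by $2^n$. ∎
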